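# A Short Proof of the Convergence of Sparse Lagrangian-SDP Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arima, Kim, Kojima and Toh introduced a hierarchy of sparse Lagrangian-SDP relaxations for equality constrained polynomial optimization problems (POPs). They proved that its bounds converge to the optimal value if the blocks of variables have the running intersection property and each block carries a sphere constraint. We give a short, self-contained proof under the same assumptions. The penalized objective is expanded in a Bernstein basis, and its finite table of coefficients is split exactly into nonnegative tables on the blocks. The convergence proof calls on no Positivstellensatz, no moment theory, no approximation of continuous functions and no strong duality. We also prove the accompanying strong duality theorem. Its assertion of primal attainment is false for general Lagrangian multipliers, and we prove a corrected form.

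**Keywords.** Polynomial optimization problem, Lagrangian-SDP relaxation, structured sparsity, Bernstein coefficients, sums of squares.

**AMS Classification.** 90C22, 90C26, 14P10.

## 1 Introduction

Lagrangian-conic relaxations [2] move all the homogeneous equality constraints of a conic problem into its objective with a single multiplier $\lambda$. Arima, Kim, Kojima and Toh [3] applied this idea to the polynomial optimization problem (POP)

$$\zeta^*=\inf\{f^0(x)\mid x\in\mathbb R^n,\ f^i(x)=0\ (i\in I_k,\ k=1,\dots,m)\}. \tag{1}$$

Here the polynomials $f^i$ $(i\in I_k)$ involve only the variables indexed by a block $C^k\subset\{1,\dots,n\}$, and each monomial of $f^0$ involves only one block. They obtained a hierarchy of sparse semidefinite programs (SDPs), indexed by $\lambda$ and a relaxation order $\omega$.

Their main result [3, Theorems 4.1 and 4.2] concerns blocks that have the running intersection property and each carry a sphere constraint. With the optimal values defined in Section 2, its conclusions are:

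- the SDP bounds satisfy $\zeta^d_\omega\le\zeta^p_\omega\le\zeta^*$, and $\zeta^d_\omega$ increases to $\zeta^*$ as $\omega\to\infty$;
- the Lagrangian-SDP bound $\eta^d_\omega(\lambda)$ increases to $\zeta^d_\omega$ as $\lambda\to\infty$;
- the primal and dual Lagrangian-SDP relaxations have the same value for every $\lambda$.

The purpose of this paper is to prove these conclusions directly. Theorem 4.2 of [3] also asserts, without restricting $\lambda$, that the primal value is attained. That assertion fails in Example 4.1. We prove that a finite primal value is attained for all but at most one $\lambda$ at each order. The moment cone relaxation in [3, Section 3] is an independent topic and is not treated here.

The difficult step in [3] is supplied by the sparse version of Putinar's theorem [19], due to Lasserre [17] and to Kojima and Muramatsu [15]. Lasserre's proof solves a moment problem on each block and glues the resulting measures. The simplest earlier proof that we know, and the closest to ours, is that of Grimm, Netzer and Schweighofer [11]. After a penalty step, they split a positive sparse polynomial into positive polynomials on the blocks. At each overlap they form a partial minimum, prove that it is continuous, and approximate it by Weierstrass's theorem. They then apply Cassier's Positivstellensatz for the ball [9] to every piece. That theorem in turn has elementary proofs based on Pólya's theorem [18]; see Schweighofer [20] and Averkov [4]. The quantitative proof of Korda, Magron and Ríos-Zertuche [16] also begins by splitting the polynomial.

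We expand first and split afterwards. The Bernstein coefficients of a sparse polynomial form a sparse function on a finite grid. On that grid partial minima can be used exactly as they are, and every nonnegative piece is already a certificate. This removes the continuity argument, the approximation with its loss of positivity at each overlap, and the Positivstellensatz on each block. One completion of squares then gives a feasible solution of the Lagrangian relaxation, so the two intermediate problems of unbounded degree in [3] are not needed either.

The contribution is this arrangement; the ingredients are known. The coefficient computation goes back to Bernstein [5] and Pólya [18]; see de Klerk and Laurent [10] for Bernstein certificates on the cube. The splitting is nonserial dynamic programming [7], and it is the finite counterpart of [11, Lemma 3]. The same principle on finite domains underlies [8, 21]. Penalty arguments for sparse POPs appear in [11, 14], and the completion of squares is adapted from [3, Lemma 4.2].

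Section 2 defines the relaxations. Section 3 constructs the sparse certificate, and Section 4 proves convergence and strong duality.

## 2 Preliminaries

### 2.1 Notation and symbols

Let $C^1,\dots,C^m$ be nonempty sets with union $\{1,\dots,n\}$. Let $P^k$ be the ring of real polynomials in $x_j$ $(j\in C^k)$, and $P^k_d$ its subspace of polynomials of degree at most $d$. In (1), the sets $I_k$ are finite and disjoint, $0\ne f^i\in P^k$ for $i\in I_k$, and $f^0\in\sum_kP^k$. A function of $n$ variables is *$k$-local* if it depends only on the variables indexed by $C^k$. As usual, $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$.

We use two conditions.

**Condition (A)** For each $k<m$ there is an $l>k$ with $C^k\cap(C^{k+1}\cup\dots\cup C^m)\subset C^l$.

**Condition (B)** For each $k$, one of the $f^i$ $(i\in I_k)$ equals $g^k=\rho_k-\sum_{j\in C^k}x_j^2$, where $\rho_k>0$.

These are the conditions of [3], except that the blocks need not be maximal.

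### 2.2 SDP and Lagrangian-SDP relaxations

Throughout, $\omega$ is an integer with $2\omega\ge\deg f^0$ and $\omega\ge\deg f^i$ for every constraint $f^i$. Let $V_\omega=\sum_kP^k_{2\omega}$. Let $\Sigma_\omega\subset V_\omega$ be the cone of sums of squares (SOS) of polynomials in $P^1_\omega\cup\dots\cup P^m_\omega$. Its dual cone $K_\omega$ consists of the linear functionals on $V_\omega$ that are nonnegative on $\Sigma_\omega$. Put

$$J^k_\omega=\{(i,\alpha): i\in I_k,\ x^\alpha\in P^k_{\omega-\deg f^i}\},\qquad J_\omega=\bigcup_kJ^k_\omega,$$

$$h^k_\omega=\sum_{(i,\alpha)\in J^k_\omega}(x^\alpha f^i)^2\in\Sigma_\omega,\qquad h_\omega=\sum_kh^k_\omega .$$

The SDP relaxations of (1) are

$$\zeta^p_\omega=\inf\{L(f^0)\mid L\in K_\omega,\ L(1)=1,\ L(h^k_\omega)=0\ (k=1,\dots,m)\}, \tag{2}$$

$$\zeta^d_\omega=\sup\Big\{y_0\ \Big|\ y\in\mathbb R^{1+m},\ f^0-y_0+\sum_{k=1}^my_kh^k_\omega\in\Sigma_\omega\Big\}. \tag{3}$$

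For $\lambda\in\mathbb R$, the Lagrangian-SDP relaxations are

$$\eta^p_\omega(\lambda)=\inf\{L(f^0+\lambda h_\omega)\mid L\in K_\omega,\ L(1)=1\}, \tag{4}$$

$$\eta^d_\omega(\lambda)=\sup\{y_0\in\mathbb R\mid f^0+\lambda h_\omega-y_0\in\Sigma_\omega\}. \tag{5}$$

**Remark 2.1.** Problems (2)–(5) are problems (31)–(34) of [3] in polynomial notation; compare (21), Remark 4.1 and Section 4.7 there. To translate, let $A^k=\{\alpha:x^\alpha\in P^k_\omega\}$ and $E=\bigcup_kA^k\times A^k$. A functional $L$ corresponds to the entries $X_{\alpha\beta}=L(x^{\alpha+\beta})$ on $E$, and $L\in K_\omega$ means that every block $A^k\times A^k$ is positive semidefinite. A matrix $W$ supported on $E$ represents the polynomial $\sum W_{\alpha\beta}x^{\alpha+\beta}$.

The sets $A^k$ inherit Condition (A), so $E$ is a chordal pattern. For such a pattern, a partial matrix has a positive semidefinite completion exactly when its blocks are positive semidefinite [12]. Dually, a matrix supported on $E$ is positive semidefinite exactly when it is a sum of positive semidefinite matrices supported on the blocks [1]. These two facts identify the cones of [3] with ours. They play no part in the proofs below.

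## 3 A sparse SOS certificate from Bernstein coefficients

### 3.1 Expanding a polynomial on a finite grid

For a positive integer $N$, let $G=\{0,\dots,N\}^n$ and $b_r(\tau)=\binom Nr\tau^r(1-\tau)^{N-r}$. To a function $u:G\to\mathbb R$ we assign the polynomial

$$Bu(t)=\sum_{s\in G}u(s)\prod_{j=1}^nb_{s_j}(t_j).$$

Since $\sum_rb_r=1$, the coordinates on which $u$ does not depend sum out:

$$Bu(t)=\sum_{s\in\{0,\dots,N\}^{C^k}}u(s)\prod_{j\in C^k}b_{s_j}(t_j)\qquad\text{if $u$ is $k$-local.} \tag{6}$$

**Lemma 3.1.** *Let $p(t)=\sum_\alpha p_\alpha t^\alpha$ be a polynomial. For $N\ge\deg p$, define*

$$u(s)=\sum_\alpha p_\alpha\prod_{j=1}^n\binom{s_j}{\alpha_j}\Big/\binom N{\alpha_j}\qquad(s\in G). \tag{7}$$

*Then $p=Bu$, and $\max_{s\in G}|u(s)-p(s/N)|=O(1/N)$ as $N\to\infty$.*

*Proof.* Both assertions reduce, by taking products and linear combinations, to the univariate monomial $\tau^a$. The identity $\binom Nr\binom ra=\binom Na\binom{N-a}{r-a}$ and the binomial theorem give

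$$\sum_{r=0}^N\binom ra b_r(\tau)=\binom Na\tau^a .$$

Moreover, $\binom ra/\binom Na=\prod_{l=0}^{a-1}\frac{r-l}{N-l}$. For $0\le r\le N$, the factor with index $l$ differs from $r/N$ by at most $l/(N-l)$. □

### 3.2 Splitting the coefficients

**Lemma 3.2.** *Assume Condition (A). Let $u=u^1+\dots+u^m$ be nonnegative on $G$, where $u^k$ is $k$-local. Then $u$ has such a decomposition in which every $u^k$ is nonnegative.*

*Proof.* We use induction on $m$; the argument does not require the blocks to cover all coordinates. The case $m=1$ is trivial. Otherwise, let $v$ be the minimum of $u^1$ over the coordinates in $D=C^1\setminus(C^2\cup\dots\cup C^m)$, and write

$$u=(u^1-v)+(v+u^2+\dots+u^m).$$

The first bracket is $1$-local and nonnegative. The second is the minimum of $u$ over the coordinates in $D$, so it is also nonnegative. By Condition (A), $v$ is $l$-local for some $l\ge2$. Add $v$ to $u^l$ and apply the induction hypothesis to the second bracket. □

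**Example 3.1.** Let $C^1=\{1,2\}$, $C^2=\{2,3\}$, $N=1$ and $p=-t_1t_2+(1-t_3+t_2t_3)$. Then $u^1=-s_1s_2$ and $v=-s_2$. Applying $B$ to the two brackets gives $p=t_2(1-t_1)+(1-t_2)(1-t_3)$.

### 3.3 The certificate

Let $g^k=\rho_k-\sum_{j\in C^k}x_j^2$ with $\rho_k>0$, and put $R=\max_k\sqrt{\rho_k}$. Let $M^k$ be the set of polynomials $\sigma+\psi g^k$, where $\sigma$ and $\psi$ are sums of squares in $P^k$. This set contains the nonnegative constants and is closed under addition and multiplication.

**Theorem 3.1.** *Assume Condition (A). If $F\in\sum_kP^k$ is positive on $[-R,R]^n$, then $F\in\sum_kM^k$.*

*Proof.* Put $t_j=(R+x_j)/(2R)$, so that $1-t_j=(R-x_j)/(2R)$. For $j\in C^k$, both lie in $M^k$ by the following identity (cf. [6] and [4, Lemma 6]):

$$2R(R\pm x_j)=(R\pm x_j)^2+(R^2-\rho_k)+\sum_{l\in C^k\setminus\{j\}}x_l^2+g^k .$$

Write $F(x)=p(t)$. Then $p$ has a positive minimum on $[0,1]^n$. By Lemma 3.1, $p=Bu$ with $u\ge0$ once $N$ is large.

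Each monomial of $p$ involves only one block. The same is true of the corresponding term of (7), because a factor with $\alpha_j=0$ equals $1$. Lemma 3.2 therefore gives $u=\sum_ku^k$ with $u^k$ nonnegative and $k$-local. By (6), $Bu^k\in M^k$, and $F=\sum_kBu^k$. □

## 4 The hierarchy of sparse Lagrangian-SDP relaxations

### 4.1 Convergence

**Theorem 4.1.** *Assume Conditions (A) and (B).*

*(i) For each $\omega$, the bound $\eta^d_\omega(\lambda)$ is nondecreasing in $\lambda$, and*
$$\lim_{\lambda\to\infty}\eta^d_\omega(\lambda)=\zeta^d_\omega\le\zeta^p_\omega\le\zeta^*.$$

*(ii) The bounds $\eta^d_\omega(\lambda)$, for fixed $\lambda\ge0$, and $\zeta^d_\omega$ are nondecreasing in $\omega$.*

*(iii) $\eta^d_\omega(\lambda)\to\zeta^*$ as $\min\{\omega,\lambda\}\to\infty$. In particular, $\zeta^d_\omega\to\zeta^*$ as $\omega\to\infty$.*

*Proof.* (i) Problem (5) is problem (3) with $y_1=\dots=y_m=\lambda$. Since $h^k_\omega\in\Sigma_\omega$, increasing any of $y_1,\dots,y_m$ preserves feasibility in (3). This gives the monotonicity and the limit. Applying a feasible $L$ of (2) to the constraint of (3) gives $\zeta^d_\omega\le\zeta^p_\omega$. Evaluation at a feasible point of (1) is feasible for (2), so $\zeta^p_\omega\le\zeta^*$.

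(ii) We have $\Sigma_\omega\subset\Sigma_{\omega+1}$ and $h_{\omega+1}-h_\omega\in\Sigma_{\omega+1}$. This proves the first assertion, and the second follows by letting $\lambda\to\infty$.

(iii) Fix a real number $z<\zeta^*$, and let $q=\sum_k\sum_{i\in I_k}(f^i)^2$. The compact set $\{x\in[-R,R]^n:f^0(x)\le z\}$ contains no feasible point, so $q>0$ on it. Choose $\mu\ge0$ larger than every value of $(z-f^0)/q$ on this set. Then $f^0-z+\mu q$ is positive on $[-R,R]^n$, and Theorem 3.1 places it in $\sum_kM^k$.

By Condition (B), each $g^k$ is a constraint of block $k$. Expanding the multipliers of the $g^k$ into monomials, we obtain an order $\omega_0$, a polynomial $\sigma\in\Sigma_{\omega_0}$ and real numbers $c_{i\alpha}$ with

$$f^0-z+\mu q=\sigma+\sum_{(i,\alpha)\in J_{\omega_0}}c_{i\alpha}x^\alpha f^i .$$

Hence, for every $\nu>0$,

$$f^0+(\mu+\nu)h_{\omega_0}-z+\frac{\|c\|^2}{4\nu}
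=\sigma+\mu(h_{\omega_0}-q)+\nu\sum_{(i,\alpha)\in J_{\omega_0}}\Big(x^\alpha f^i+\frac{c_{i\alpha}}{2\nu}\Big)^2,$$

where $\|c\|^2=\sum c_{i\alpha}^2$. The right-hand side lies in $\Sigma_{\omega_0}$, because $q$ consists of the terms of $h_{\omega_0}$ with $\alpha=0$. Together with (i) and (ii), this yields

$$z-\frac{\|c\|^2}{4(\lambda-\mu)}\le\eta^d_\omega(\lambda)\le\zeta^d_\omega\le\zeta^*\qquad(\omega\ge\omega_0,\ \lambda>\mu).$$

Since $z<\zeta^*$ was arbitrary, (iii) follows. □

The proof also covers an infeasible POP, for which $\zeta^*=\infty$.

### 4.2 Strong duality and attainment

This subsection is independent of Section 3. The closedness argument in (i) is standard (cf. [3, Lemma 2.3]). The bound in (ii) is a penalized analogue of the use of a ball constraint by Josz and Henrion [13].

**Theorem 4.2.** *Fix $\omega$.*

*(i) For every $\lambda\in\mathbb R$, problem (4) is strictly feasible and $\eta^p_\omega(\lambda)=\eta^d_\omega(\lambda)$. If this value is finite, problem (5) attains it.*

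*(ii) Assume Condition (B). There is a threshold $\lambda_\omega<\infty$ such that $\eta^p_\omega(\lambda)=-\infty$ for $\lambda<\lambda_\omega$, and problem (4) has an optimal solution for every $\lambda>\lambda_\omega$.*

*Proof.* (i) Let $L_0$ be integration over $[0,1]^n$. Then $L_0(1)=1$, and each matrix $X^k=(L_0(x^{\alpha+\beta}))_{\alpha,\beta\in A^k}$ is positive definite. Thus $L_0$ is strictly feasible.

The members of $\Sigma_\omega$ are the polynomials $\sigma=\sum_k\sum_{\alpha,\beta\in A^k}W^k_{\alpha\beta}x^{\alpha+\beta}$ with every $W^k$ positive semidefinite. Since $L_0(\sigma)=\sum_k\langle W^k,X^k\rangle$, the matrices $W^k$ stay bounded along any convergent sequence of such polynomials. Passing to a subsequence shows that $\Sigma_\omega$ is closed.

Weak duality gives $\eta^d_\omega(\lambda)\le\eta^p_\omega(\lambda)<\infty$, so we may suppose that $\eta^p_\omega(\lambda)$ is finite. Let $F=f^0+\lambda h_\omega-\eta^p_\omega(\lambda)$. For $L\in K_\omega$ and $\delta>0$, a positive multiple of $L+\delta L_0$ is feasible for (4), so $(L+\delta L_0)(F)\ge0$. Letting $\delta\to0$ gives $L(F)\ge0$. By separation, $F$ lies in the closed convex cone $\Sigma_\omega$. Hence $y_0=\eta^p_\omega(\lambda)$ is feasible for (5).

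(ii) We first show that there is a constant $\gamma$ such that

$$|L(x^\beta)|\le\gamma\,(1+L(h_\omega)) \tag{8}$$

for every feasible $L$ of (4) and every monomial $x^\beta\in V_\omega$. Condition (B) forces $\omega\ge2$. Fix $k$, and put $r=\sum_{j\in C^k}x_j^2$ and $a=2\rho_k^2+2\rho_k+\frac14$. Then

$$2(g^k)^2+a-r-r^2=(r-2\rho_k-\tfrac12)^2 .$$

Multiply by $x^{2\alpha}$, where $x^\alpha\in P^k_{\omega-2}$, and apply $L$. This gives

$$\sum_{j\in C^k}L\big((x_jx^\alpha)^2\big)+\sum_{j,l\in C^k}L\big((x_jx_lx^\alpha)^2\big)\le2L(h_\omega)+aL(x^{2\alpha}).$$

All terms on the left are nonnegative. Induction on the degree, starting from $L(1)=1$, proves (8) for the squares of the monomials in $P^k_\omega$. The other monomials are covered by $2|L(x^{\alpha+\beta})|\le L(x^{2\alpha})+L(x^{2\beta})$ for $\alpha,\beta\in A^k$.

By (8), $\eta^p_\omega(\lambda)$ is finite for large $\lambda$. Let $\lambda_\omega$ be the infimum of all $\lambda$ for which it is finite. Given $\lambda>\lambda_\omega$, choose $\lambda'<\lambda$ with $\eta^p_\omega(\lambda')$ finite. Every feasible $L$ satisfies

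$$L(f^0+\lambda h_\omega)\ge\eta^p_\omega(\lambda')+(\lambda-\lambda')L(h_\omega).$$

Thus $L(h_\omega)$ is bounded on each sublevel set of (4). These sets are closed, and they are bounded by (8). The infimum is therefore attained. □

The multiplier $\lambda=\lambda_\omega$ cannot be included in (ii), even when the value there is finite.

**Example 4.1.** Let $n=2$, $m=1$, $\omega=2$ and

$$f^1=1-x_1^2-x_2^2,\qquad f^0=x_1^2+(x_1x_2-1)^2-(f^1)^2 .$$

This POP satisfies all the assumptions of [3]. For $\lambda=1$, the objective polynomial of (4) is $x_1^2+(x_1x_2-1)^2\in\Sigma_2$. Evaluation at $(\delta,1/\delta)$ with $\delta\to0$ shows that $\eta^p_2(1)=0$. An optimal $L$ would have $L(x_1^2)=0$, and hence $L(x_1x_2)=0$ by the Cauchy–Schwarz inequality. Its objective value would then be $L(x_1^2x_2^2)+1\ge1$, a contradiction.

## 5 Concluding remarks

Each assumption has one task in the convergence proof. Condition (A) splits a finite table of numbers. Condition (B) makes the linear factors of the Bernstein basis sums of squares modulo a constraint.

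Because the splitting is exact, sparsity does not increase the required Bernstein degree. Under Condition (A), let $p$ be a fixed sum of local polynomials that is nonnegative on $[0,1]^n$. Lemmas 3.1 and 3.2 write $p+\epsilon$ as a nonnegative combination of the local products in (6), with $N=O(1/\epsilon)$ as $\epsilon\downarrow0$. The existence of sparse representations of this kind is known [22], and the order $1/\epsilon$ is that of the dense bound in [10]. By comparison, splitting the polynomial first leads in [16] to degree $O(\epsilon^{-(w+3)/2})$ for sparse certificates on the cube, where $w$ is the largest block size. This observation concerns the cube only. A rate in Theorem 4.1 would also require estimates of $\mu$ and $\|c\|$, which we have not pursued.

## References

[1] J. Agler, J. W. Helton, S. McCullough and L. Rodman. Positive semidefinite matrices with a given sparsity pattern. *Linear Algebra Appl.*, 107, 101–149 (1988).

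[2] N. Arima, S. Kim, M. Kojima and K. C. Toh. Lagrangian-conic relaxations, Part I: A unified framework and its applications to quadratic optimization problems. Research Report B-475, Tokyo Institute of Technology, January (2014).

[3] N. Arima, S. Kim, M. Kojima and K. C. Toh. Lagrangian-conic relaxations, Part II: Applications to polynomial optimization problems. Research Report B-476, Tokyo Institute of Technology, January (2014).

[4] G. Averkov. Constructive proofs of some Positivstellensätze for compact semialgebraic subsets of $\mathbb R^d$. arXiv:1201.4066 (2012).

[5] S. Bernstein. Sur la représentation des polynômes positifs. *Comm. Soc. Math. Kharkov (2)*, 14, 227–228 (1915).

[6] R. Berr and T. Wörmann. Positive polynomials on compact sets. *Manuscripta Math.*, 104, 135–143 (2001).

[7] U. Bertelè and F. Brioschi. *Nonserial Dynamic Programming*. Academic Press, New York (1972).

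[8] D. Bienstock and G. Muñoz. LP formulations for mixed-integer polynomial optimization problems. arXiv:1501.00288 (2015).

[9] G. Cassier. Problème des moments sur un compact de $\mathbb R^n$ et décomposition de polynômes à plusieurs variables. *J. Funct. Anal.*, 58, 254–266 (1984).

[10] E. de Klerk and M. Laurent. Error bounds for some semidefinite programming approaches to polynomial minimization on the hypercube. *SIAM J. Optim.*, 20, 3104–3120 (2010).

[11] D. Grimm, T. Netzer and M. Schweighofer. A note on the representation of positive polynomials with structured sparsity. *Arch. Math.*, 89, 399–403 (2007).

[12] R. Grone, C. R. Johnson, E. M. Sá and H. Wolkowicz. Positive definite completions of partial Hermitian matrices. *Linear Algebra Appl.*, 58, 109–124 (1984).

[13] C. Josz and D. Henrion. Strong duality in Lasserre's hierarchy for polynomial optimization. *Optim. Lett.*, 10, 3–10 (2016).

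[14] S. Kim, M. Kojima and H. Waki. Generalized Lagrangian duals and sums of squares relaxations of sparse polynomial optimization problems. *SIAM J. Optim.*, 15, 697–719 (2005).

[15] M. Kojima and M. Muramatsu. A note on sparse SOS and SDP relaxations for polynomial optimization problems over symmetric cones. *Comput. Optim. Appl.*, 42, 31–41 (2009).

[16] M. Korda, V. Magron and R. Ríos-Zertuche. Convergence rates for sums-of-squares hierarchies with correlative sparsity. arXiv:2303.14824 (2023).

[17] J. B. Lasserre. Convergent SDP-relaxations in polynomial optimization with sparsity. *SIAM J. Optim.*, 17, 822–843 (2006).

[18] G. Pólya. Über positive Darstellung von Polynomen. *Vierteljschr. Naturforsch. Ges. Zürich*, 73, 141–145 (1928).

[19] M. Putinar. Positive polynomials on compact semi-algebraic sets. *Indiana Univ. Math. J.*, 42, 969–984 (1993).

[20] M. Schweighofer. Optimization of polynomials on compact semialgebraic sets. *SIAM J. Optim.*, 15, 805–825 (2005).

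[21] M. J. Wainwright and M. I. Jordan. Treewidth-based conditions for exactness of the Sherali-Adams and Lasserre relaxations. Technical Report 671, Department of Statistics, University of California, Berkeley (2004).

[22] T. Weisser, J. B. Lasserre and K. C. Toh. Sparse-BSOS: a bounded degree SOS hierarchy for large scale polynomial optimization with sparsity. arXiv:1607.01151 (2016).
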